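# Tight bounds for consistent learners under every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random examples are needed before every hypothesis consistent with them has error at most $\epsilon$, separately for each concept class, distribution and target. The answer is a capacity computed from the pairwise disagreement probabilities of the hypotheses. For VC dimension $d$ and failure probability $\delta$, our upper and lower bounds differ by a factor $O(1+d/\log(1/\delta))$, apart from an additive $O(\log(1/\delta))$. No formula based on these probabilities can improve the order of this factor. When $\log(1/\delta)\gg d$ and the errors are small, we obtain the exact leading constant.

As consequences, we remove the factor $\sqrt{\log(1/\epsilon)}$ from the doubling-dimension bound of Bshouty, Li and Long, and we identify the critical intensity for covering a compact set by random balls in any dimension. The proof shows that the localization to bands used by Balcan and Long for log-concave distributions can be carried out in every VC class.

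**Keywords:** PAC learning, ERM, $\epsilon$-nets, localization, capacity, random covering.

## 1 Introduction

The simplest learning rule returns an arbitrary hypothesis that fits the training data. Fix a class of VC dimension $d$, a distribution and a target. Let $n(\epsilon,\delta)$ be the least sample size at which, with probability at least $1-\delta$, every consistent hypothesis has error at most $\epsilon$. The classical bound (Vapnik and Chervonenkis, 1971; Blumer et al., 1989) is
$$n(\epsilon,\delta)=O\big((d\log(1/\epsilon)+\log(1/\delta))/\epsilon\big).$$
It is tight for the worst distribution, even for halfspaces (Kontorovich and Larsen, 2026), but often loose for a given one. Balcan and Long (2013) showed that the factor $\log(1/\epsilon)$ disappears for homogeneous halfspaces under every zero-mean log-concave distribution.

A long line of work has sought a complexity measure that gives the right value of $n(\epsilon,\delta)$ for a given class and distribution. To our knowledge, none of the proposed measures comes with a matching lower bound on every instance, even for $d=O(1)$. In this work we give one that does.

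**Passive Learning.** Giné and Koltchinskii (2006) proved
$$n(\epsilon,\delta)=O\big((d\log(2+\tau)+\log(1/\delta))/\epsilon\big),\tag{1}$$
where $\tau$ is the disagreement coefficient at scale $\epsilon$. Hanneke (2016) replaced $\tau$ by a smaller quantity of Zhang and Chaudhuri (2014), which abstracts the bands of Balcan and Long. Bshouty, Li and Long (2009) used the doubling dimension $D$ of the class under the distance $\operatorname{dist}(h,h')=P(h\ne h')$, and proved
$$n(\epsilon,\delta)=O\big((\max\{d,D\}\sqrt{\log(1/\epsilon)}+\log(1/\delta))/\epsilon\big).\tag{2}$$
Zhivotovskiy (2017) obtained bounds without the square root under stronger, bracketing assumptions.

Our measure uses the same distance. The probability that $h$ and $h'$ both err is
$$\langle h,h'\rangle=\tfrac12\big(\operatorname{err}(h)+\operatorname{err}(h')-\operatorname{dist}(h,h')\big).$$
Let $\pi$ range over finitely supported priors on the hypotheses of error greater than $\epsilon$, and draw $h,h'$ independently from $\pi$. Define
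$$M(\epsilon,\delta)=\inf\Big\{m>0:\ \mathbb E\,e^{m\langle h,h'\rangle}\ge \frac1{2\delta}\ \text{ for every }\pi\Big\}.\tag{3}$$
Theorem 6 implies that, for $\delta\le1/4$,
$$\tfrac12M(\epsilon,\delta)-\ln(1/\delta)\ \le\ n(\epsilon,\delta)\ \le\ O\Big(1+\frac d{\ln(1/\delta)}\Big)M(\epsilon,\delta).$$
For a fixed VC class, this determines the sample complexity up to constants that do not depend on the distribution, the target or $\epsilon$. For $\delta\le e^{-d}$ the constants are absolute. In particular, the square root in (2) can be deleted (Corollary 7).

**Random Covering.** Random balls cover a set when each of its points is eliminated by some ball, just as bad hypotheses are eliminated by examples. For uniformly placed arcs on the circle there is an exact criterion for covering (Shepp, 1972; Kahane, 1990). In higher dimensions, El Hélou (1978) and Biermé and Estrade (2012) gave necessary conditions and sufficient conditions for translation-invariant models. We show that Kahane's capacity identifies the critical intensity for Poisson balls in every dimension, with no invariance assumption (Theorem 8).

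**Techniques.** The lower bound is the second moment method. The content of our result is that, in a VC class, this method is essentially never wasteful.

For the upper bound we start from the key idea of Balcan and Long. They apply the VC theorem only inside a band in which the error region is relatively large, and they find the bands through an adaptive procedure that is run only in the analysis. Their bands come from the geometry of log-concave measures. Ours come from the optimal prior in (3). We condition this prior on erring at a few adaptively chosen points, and take as bands the level sets of the conditional probability of error.

Theorem 4 shows that every bad hypothesis falls into one of two cases. Either it has a large error mass in many of these bands, or its error region overlaps substantially with the common error region of many pairs drawn from the prior. In both cases the sample is likely to eliminate it.

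Further related work is discussed in Appendix A.

## 2 Preliminaries and Notation

Let $H$ be a class of binary classifiers on $X$ of VC dimension at most $d$, where $d\ge1$. Examples are drawn independently from $P$ and labeled by a target $h^*$, and $\operatorname{err}(h)=\operatorname{dist}(h,h^*)$. To avoid measurability questions we take all classes to be countable. The results extend to classes whose members are pointwise limits of sequences from a fixed countable subclass.

A hypothesis is consistent exactly when its error region $\{h\ne h^*\}$ contains no sample point. The error regions also have VC dimension at most $d$, so we work mostly with set systems.

Let $\mu$ be a finite measure on $X$, and let $\mathcal S$ be a nonempty countable family of measurable sets of VC dimension at most $d$. A *Poisson sample of intensity $\mu$* consists of $\mathrm{Poisson}(\mu(X))$ independent points with law $\mu/\mu(X)$. A set is *missed* if it contains no sample point. We write $\operatorname{miss}(\mu)$ for the probability that some member of $\mathcal S$ is missed.

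A *prior* is a finitely supported probability measure $\pi$ on $\mathcal S$. The letters $T,T'$ denote independent draws from it. The *energy* of $\pi$ and the *capacity* of $\mathcal S$ are
$$\mathcal E_\mu(\pi)=\mathbb E\,e^{\mu(T\cap T')},\qquad \operatorname{Cap}(\mu)=1\big/\inf_\pi\mathcal E_\mu(\pi).$$

We use the following known facts.

**Lemma 1.**

(a) (Sauer's lemma.) The family $\mathcal S$ cuts out at most $\sum_{i\le d}\binom ni$ subsets of any $n$ points.

(b) (Haussler, 1995.) Let $Q$ be a probability measure and $0<a\le1$. A subfamily of $\mathcal S$ whose pairwise symmetric differences have $Q$-measure greater than $a$ has at most $e(d+1)(2e/a)^d$ members.

(c) If $Z\sim\mathrm{Poisson}(m)$, then $\mathbb P(Z\ge\lfloor m\rfloor)\ge1/2$ and $\mathbb P(Z\le\lceil m\rceil)\ge1/2$. Also, $\mathbb P(Z\le m-x)\le e^{-x^2/(2m)}$ for $x\ge0$.

## 3 Bands

Throughout this section the sample is Poisson of intensity $\lambda\mu$, with $1\le\lambda\le2$. We first record the VC theorem inside a region and apply it to nested bands. We then prove the structural statement on which our analysis rests (Theorem 4).

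The first lemma uses a large ghost sample, as in Devroye (1982) and Komlós, Pach and Woeginger (1992).

**Lemma 2.** *Let $R\subseteq X$ be measurable, $u>0$ and $0<\eta\le1$. The probability that some $S\in\mathcal S$ with $\mu(S\cap R)\ge u$ is missed is at most*
$$4e^d\Big(1+\frac{4\mu(R)}{\eta d}\Big)^d e^{-\lambda u/(1+\eta)}.$$

**Proof.** Restrict the sample to $R$, and add an independent ghost sample on $R$ of intensity $\lambda\mu/\eta$. Suppose some $S$ as in the statement is missed. By Lemma 1(c), with conditional probability at least $1/2$, it contains at least $\lfloor\lambda u/\eta\rfloor$ points of the combined sample, all of them ghosts.

Given the combined sample, each point is a ghost independently with probability $1/(1+\eta)$. A fixed set of at least $\lfloor\lambda u/\eta\rfloor$ points therefore consists of ghosts with probability at most
$$(1+\eta)^{1-\lambda u/\eta}\le2e^{-\lambda u/(1+\eta)}.$$
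The size of the combined sample is Poisson with mean $b\le4\mu(R)/\eta$. By Lemma 1(a), the expected number of subsets cut out by $\mathcal S$ is at most $\sum_{i\le d}b^i/i!\le e^d(1+b/d)^d$. A union bound completes the proof. ∎

**Lemma 3.** *Let $t\ge d$, $0<\eta\le1$ and $K=168/\eta^2$. Let $p:X\to[0,1]$ satisfy $\int p^2\,d\mu\le12t$. With probability at least $1-e^{-10t}$, every missed $S\in\mathcal S$ satisfies $\int_Sp^\eta\,d\mu\le Kt$.*

**Proof.** For $j\ge1$, the band $R_j=\{p>e^{-j}\}$ has $\mu(R_j)\le12te^{2j}$. Apply Lemma 2 to $R_j$, with $u=42jt$ and with its parameter $\eta$ set to $1$. We have $4e^d\le e^{3t}$ and
$$(1+48e^{2j}t/d)^d\le(48e^{2j})^de^t\le e^{(5+2j)t}.$$
So the probability that a missed set has mass at least $42jt$ in $R_j$ is at most $e^{(8+2j)t-21jt}\le e^{-11jt}$. These probabilities sum to at most $e^{-10t}$. If none of these events occurs, every missed $S$ satisfies
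$$\int_Sp^\eta\,d\mu\le\sum_{j\ge1}e^{-\eta(j-1)}\,42jt=\frac{42t}{(1-e^{-\eta})^2}\le Kt.\qquad∎$$

We now construct bands from a prior $\pi$ of energy $A=\mathcal E_\mu(\pi)$. For a tuple $F=(x_1,\dots,x_k)$, possibly empty, put
$$f(F)=\pi\{T:\ x_1,\dots,x_k\in T\},\qquad p_F(x)=\frac{f(F,x)}{f(F)}\quad\text{when }f(F)>0.$$
Thus $p_F(x)$ is the probability that $T$ contains $x$, given that it contains $F$.

Let $\nu$ be the measure on tuples whose restriction to $X^k$ is $\frac{f^2}{k!\,A}\,\mu^k$. Since $\int f^2\,d\mu^k=\mathbb E\,\mu(T\cap T')^k$, it is a probability measure.

Call $F$ *$t$-common* if $f(F)\ge e^{-5t}$. Call it *$t$-heavy for $S$* if it is $t$-common and $\int_Sp_F^\eta\,d\mu>Kt$.

**Theorem 4.** *Let $0<\eta\le1/30$, $K=168/\eta^2$, $N=e(d+1)(4eK^2/\eta^2)^d$ and $t\ge10$. Suppose that $S\in\mathcal S$ satisfies*
$$\pi\{T:\mu(S\cap T)\ge t\}\ \ge\ w:=Ae^{-t}/t^2.\tag{4}$$
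*Then at least one of the following holds:*

(i) $\nu\{F:\ F\text{ is }t\text{-heavy for }S\}\ge e^{-7t}$;

(ii) $\mathbb P\big(\mu(S\cap T\cap T')\ge(1-2\eta)t\big)\ge\big(we^{-10\eta t}/(6N)\big)^2$.

**Proof.** We say "common" and "heavy" for short. Put $\beta=(\eta/(2K))^{1/\eta}$, so that $\beta\le e^{-5/\eta}$.

Draw $T\sim\pi$. If $\mu(S\cap T)\ge t$, start with the empty tuple $F$ and repeat the following steps.

1. If $F$ is not common, stop.
2. If $F$ is heavy, stop.
3. Let $L=S\cap T\cap\{p_F<\beta\}$. If $\mu(L)\le\eta t$, stop.
4. Append to $F$ a point drawn from $\mu$ conditioned on $L$.

Each appended point multiplies $f(F)$ by less than $\beta$, so the procedure stops. Let $q_1,q_2,q_3$ be the probabilities that it is run and stops at step 1, 2 or 3. By (4), $q_1+q_2+q_3\ge w$.

Let $\mathcal F_k\subseteq S^k$ consist of the tuples in which every proper prefix $F'$ is common, is not heavy, and is followed by a point $x$ with $0<p_{F'}(x)<\beta$. Let $\Lambda$ be the measure on $\bigcup_k\mathcal F_k$ that equals $(\eta t)^{-k}\mu^k$ on $\mathcal F_k$. Step 4 always samples from a subset of $T$ of measure greater than $\eta t$. Hence, given $T$, the final tuple has density at most $\mathbf 1[F\subseteq T]$ with respect to $\Lambda$.

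If $F'$ is common and not heavy, then
$$\int_{S\cap\{p_{F'}<\beta\}}p_{F'}^{2\eta}\,d\mu\le\beta^\eta Kt=\eta t/2.$$
By induction on $k$, this gives $\int_{\mathcal F_k}f^{2\eta}\,d\Lambda\le2^{-k}$. Therefore
$$\int f^{2\eta}\,d\Lambda\le2.\tag{5}$$

Averaging the density bound over $T$ and using (5), we get
$$q_1\le\int_{\{f<e^{-5t}\}}f\,d\Lambda\le2e^{-5t(1-2\eta)}\le2e^{-4t}\le w/3,$$
where the last step uses $A\ge1$. So $q_2\ge w/3$ or $q_3\ge w/3$.

*Suppose $q_2\ge w/3$.* Then $\int_{\text{heavy}}f\,d\Lambda\ge w/3$. A common tuple in $\mathcal F_k$ satisfies $e^{-5t}\le f(F)\le\beta^k\le e^{-5k/\eta}$. Hence $k\le\eta t$, and so $k!\le(\eta t)^k$. It follows that
$$\nu(\text{heavy})\ge\frac{e^{-5t}}A\int_{\text{heavy}}f\,d\Lambda\ge\frac{e^{-6t}}{3t^2}\ge e^{-7t},$$
which is (i).

*Suppose $q_3\ge w/3$.* Write $S_F=S\cap\{p_F\ge\beta\}$. When the procedure stops at step 3, the tuple $F$ is common and not heavy, and $\mu(S_F\cap T)\ge(1-\eta)t$. Thus
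$$\frac w3\le\int_{\text{common, not heavy}}\pi\{T:\mu(S_F\cap T)\ge(1-\eta)t\}\,d\Lambda(F).$$
By (5), the common tuples have $\Lambda$-measure at most $2e^{10\eta t}$. So some common, non-heavy $F$ satisfies
$$\pi\{T:\mu(S_F\cap T)\ge(1-\eta)t\}\ge we^{-10\eta t}/6.\tag{6}$$
Since $F$ is not heavy, $\mu(S_F)\le\beta^{-\eta}Kt=2K^2t/\eta$.

Give the sets $T$ counted in (6) the distance $\mu(S_F\cap(T\triangle T'))$, and take a maximal subfamily with pairwise distances greater than $\eta t$. By Lemma 1(b), applied to $\mu$ conditioned on $S_F$, it has at most $N$ members. The sets in (6) thus split into at most $N$ groups of diameter at most $2\eta t$.

One group has prior mass at least $we^{-10\eta t}/(6N)$. Any two of its members satisfy
$$\mu(S_F\cap T\cap T')\ge\tfrac12\big(2(1-\eta)t-2\eta t\big)=(1-2\eta)t.$$
This proves (ii). ∎

## 4 The Probability of Missing a Set

In this section we show that capacity controls the probability of missing a set from both sides.

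**Theorem 5.** *There is an absolute constant $C$ such that, for every $\mathcal S$ and $\mu$ as above and every $0<\gamma\le1$,*
$$\operatorname{miss}(\mu)\ge\operatorname{Cap}(\mu)\qquad\text{and}\qquad\operatorname{miss}\big((1+\gamma)\mu\big)\le(2/\gamma)^{Cd}\operatorname{Cap}(\mu).$$

**Proof.** For the first inequality, fix a prior and let $Z=\sum_S\pi(S)e^{\mu(S)}\mathbf 1[S\text{ is missed}]$. Then $\mathbb EZ=1$ and $\mathbb EZ^2=\mathcal E_\mu(\pi)$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge1/\mathcal E_\mu(\pi)$.

For the second inequality we may assume that $\mathcal S$ is finite. Indeed, the left side is a supremum over finite subfamilies, and passing to a subfamily cannot increase the capacity. Put $\lambda=1+\gamma$ and $\eta=\gamma/30$.

Let $\pi$ minimize the energy, and let $A=1/\operatorname{Cap}(\mu)$ be its energy. Moving a small amount of mass to any $S\in\mathcal S$ cannot decrease the energy. Differentiating gives
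$$\mathbb E\,e^{\mu(S\cap T)}\ge A\qquad\text{for every }S\in\mathcal S.\tag{7}$$
Let $t_0=\lfloor\ln A\rfloor-1$. If $t_0<10d$, the claimed bound exceeds $1$ for large enough $C$. So assume $t_0\ge10d$, and note that $A\le e^{2t_0}$.

We claim that each $S\in\mathcal S$ satisfies (4) for some integer $t\ge t_0$. Otherwise,
$$\mathbb E\,e^{\mu(S\cap T)}\le e^{t_0}+\sum_{t\ge t_0}e^{t+1}\frac{Ae^{-t}}{t^2}\le\frac Ae+\frac{eA}9<A,$$
contradicting (7). By Theorem 4, each $S$ therefore satisfies (i) or (ii) at some level $t\ge t_0$. We treat the two alternatives in turn.

*Sets satisfying (i) at level $t$.* Let $F$ be $t$-common. Jensen's inequality gives
$$\int p_F^2\,d\mu=\mathbb E\big[\mu(T\cap T')\mid F\subseteq T\cap T'\big]\le\ln\frac A{f(F)^2}\le12t.$$
By Lemma 3, the probability that $F$ is $t$-heavy for some missed set is at most $e^{-10t}$.

Let $W_t$ be the $\nu$-measure of the tuples that are $t$-heavy for some missed set. Then $\mathbb EW_t\le e^{-10t}$. If a set satisfying (i) is missed, then $W_t\ge e^{-7t}$. By Markov's inequality this has probability at most $e^{-3t}$. The sum over $t\ge t_0$ is at most $e^{-2t_0}\le1/A$.

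*Sets satisfying (ii) at level $t$.* For a region $G$, let $B_t(G)$ be the event that some missed $S\in\mathcal S$ has $\mu(S\cap G)\ge(1-2\eta)t$. We have
$$\Big(1+\frac{4\mu(G)}{\eta d}\Big)^d\le(4/\eta^2)^de^{\eta\mu(G)}\qquad\text{and}\qquad\frac{1-2\eta}{1+\eta}\ge1-3\eta.$$
So Lemma 2 gives
$$\mathbb P(B_t(G))\le4(4e/\eta^2)^d\,e^{\eta\mu(G)}\,e^{-\lambda(1-3\eta)t}.$$
Define the following function of the sample:
$$Y_t=\sum_{T,T'}\pi(T)\pi(T')\,e^{(1-\eta)\mu(T\cap T')}\,\mathbf 1[B_t(T\cap T')].$$
By the definition of $A$,
$$\mathbb EY_t\le4(4e/\eta^2)^dA\,e^{-\lambda(1-3\eta)t}.$$
If a set satisfying (ii) is missed, then $B_t(T\cap T')$ occurs for every pair counted in (ii), and each such pair has $\mu(T\cap T')\ge(1-2\eta)t$. In that case
$$Y_t\ge e^{(1-3\eta)t}\Big(\frac{Ae^{-(1+10\eta)t}}{6Nt^2}\Big)^2=\frac{A^2e^{-(1+23\eta)t}}{36N^2t^4}.$$
Now $\lambda(1-3\eta)-1-23\eta\ge\gamma-29\eta=\eta$. By Markov's inequality, such a set is missed with probability at most
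$$144N^2(4e/\eta^2)^d\,t^4e^{-\eta t}/A.$$
Finally, $\sum_tt^4e^{-\eta t}=O(\eta^{-5})$ and $N\le(2/\gamma)^{O(d)}$. Summing over $t$ and adding the contribution of (i) proves the theorem. ∎

## 5 Passive Learning

We now return to samples of fixed size. Assume that some hypothesis has error greater than $\epsilon$, since otherwise $n(\epsilon,\delta)=0$.

**Theorem 6.** *There is an absolute constant $C'$ such that the following holds for every class of VC dimension at most $d$, every distribution and every target. Let $\epsilon>0$, $0<\delta\le1/4$, $0<\gamma\le1$ and $M=M(\epsilon,\delta)$. Then*
$$M-\sqrt{2M\ln(1/\delta)}\ \le\ n(\epsilon,\delta)\ \le\ (1+\gamma)\Big(1+\frac{C'd\ln(2/\gamma)}{\ln(1/\delta)}\Big)M+1.$$

**Proof.** Let $\mathcal S$ consist of the error regions of probability greater than $\epsilon$. Let $g(n)$ be the probability that $n$ examples miss one of them. Then $g$ is nonincreasing, and $\operatorname{miss}(mP)=\mathbb E\,g(Z)$ for $Z\sim\mathrm{Poisson}(m)$.

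Take $m<M$. Then $\operatorname{Cap}(mP)>2\delta$, so Theorem 5 gives
$$2\delta<\mathbb E\,g(Z)\le\delta+\mathbb P(Z<n(\epsilon,\delta)).$$
By Lemma 1(c), $n(\epsilon,\delta)\ge m-\sqrt{2m\ln(1/\delta)}$. In particular $M$ is finite, and letting $m\uparrow M$ proves the lower bound.

For the upper bound, Lemma 1(c) gives $g(n)\le2\operatorname{miss}(nP)$. Hence
$$g(n)\le2(2/\gamma)^{Cd}\operatorname{Cap}\Big(\frac n{1+\gamma}P\Big).\tag{8}$$
By Jensen's inequality, $\operatorname{Cap}(kmP)\le\operatorname{Cap}(mP)^k$ for all real $k\ge1$. Take
$$k=1+\frac{\ln\big(4(2/\gamma)^{Cd}\big)}{\ln(1/(2\delta))}.$$
For every integer $n>(1+\gamma)kM$, we get $g(n)\le2(2/\gamma)^{Cd}(2\delta)^k=\delta$. Since $\ln(1/(2\delta))\ge\frac12\ln(1/\delta)$, the upper bound follows. ∎

We note three implications.

1. Suppose some hypothesis has error in $(\epsilon,1/16]$. The prior concentrated on it shows that $M\ge8\ln(1/\delta)$, so $n(\epsilon,\delta)\ge M/2$. Thus $n(\epsilon,\delta)=\Theta(M)$, with absolute constants when $\delta\le e^{-d}$, and with constants depending only on $d$ in general.

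2. Along any sequence of instances in which $\ln(1/\delta)/d\to\infty$ and the infimum of the errors above $\epsilon$ tends to $0$, we have $n(\epsilon,\delta)=(1+o(1))M$. To see this, note that $M/\ln(1/\delta)\to\infty$ and let $\gamma\to0$ slowly.

3. Consider any valid bound of the form $O((\Psi+\log(1/\delta))/\epsilon)$ with $\Psi\ge d$, such as (1) or (2). Its order is unchanged when $\delta$ is replaced by $\delta e^{-d}$. At that confidence Theorem 6 is tight, so it is at least as strong as every such bound.

To use the theorem, one bounds the energy of an arbitrary prior from below. We illustrate this by improving (2).

**Corollary 7.** *Suppose that, for every $r\ge\epsilon$, the hypotheses of error at most $2r$ can be covered by $2^{D'}$ sets of diameter at most $r$. Then*
$$n(\epsilon,\delta)=O\Big(\frac{d+D'+\log(1/\delta)}\epsilon\Big).$$
*For a class of doubling dimension $D$, one may take $D'=2D$.*

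**Proof.** For $j\ge0$, partition the hypotheses with error in $(2^j\epsilon,2^{j+1}\epsilon]$ into at most $2^{D'}$ cells of diameter at most $2^j\epsilon$. For such a cell $c$, put $r_c=2^j\epsilon$. Any $h,h'\in c$ satisfy $\langle h,h'\rangle\ge r_c/2$.

For every prior and every $m\ge2/\epsilon$, Cauchy–Schwarz gives
$$\mathcal E_{mP}(\pi)\ge\sum_c\pi(c)^2e^{mr_c/2}\ge\Big(\sum_ce^{-mr_c/2}\Big)^{-1}\ge2^{-D'-1}e^{m\epsilon/2}.$$
Now apply (8) with $\gamma=1$. ∎

Theorem 6 can be stronger than this corollary by an unbounded factor. Suppose each error region consists of one common set of probability $\epsilon$ together with one of $\lfloor1/(2\epsilon)\rfloor$ disjoint sets of probability $\epsilon$. For constant $\delta$, the bound (1) and Corollary 7 give $O(\log(1/\epsilon)/\epsilon)$, whereas $M=O(1/\epsilon)$.

## 6 Random Coverings

Let $E\subset\mathbb R^k$ be nonempty and compact. Let $\mu$ be a Borel measure on the open balls that meet $E$, such that for each $r>0$ the balls of radius at least $r$ have finite measure. Put
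$$\kappa(z,z')=\mu\{B:z,z'\in B\}.$$
Let $\lambda_c$ be the supremum of the $\lambda>0$ for which some Borel probability measure $\pi$ on $E$ has $\iint e^{\lambda\kappa}\,d\pi\,d\pi<\infty$. If there is no such $\lambda$, put $\lambda_c=0$.

**Theorem 8.** *Consider a Poisson process of balls with intensity $\lambda\mu$. If $\lambda<\lambda_c$, it fails to cover $E$ with positive probability. If $\lambda>\lambda_c$, it covers $E$ almost surely.*

**Proof.** The first assertion is the classical half of the criterion. Let $E_r$ be the compact set left uncovered by the balls of radius at least $r$. The second moment computation of Theorem 5, with a measure $\pi$ of finite energy, bounds $\mathbb P(E_r\ne\emptyset)$ below uniformly in $r$. The sets $E_r$ are nested, so their intersection is nonempty with positive probability.

For the second assertion, choose $\lambda'$ with $\max\{\lambda_c,\lambda/2\}<\lambda'<\lambda$. For $0<r<1$, let $S_z^r$ be the set of balls of radius at least $r$ that still contain $z$ after being shrunk about their centers by the factor $1-r$. The kernel $\kappa_r(z,z')=\mu(S_z^r\cap S_{z'}^r)$ is lower semicontinuous by Fatou's lemma, and it increases to $\kappa$ as $r\downarrow0$.

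Let $A_r$ be the infimum of $\iint e^{\lambda'\kappa_r}\,d\pi\,d\pi$ over Borel probability measures on $E$. We claim that $A_r\to\infty$. Otherwise the $A_r$ are bounded, and we take a weak limit point of near-minimizers as $r\downarrow0$. By lower semicontinuity, its energies for the kernels $\lambda'\kappa_s$ are bounded uniformly in $s$. By monotone convergence, its energy for $\lambda'\kappa$ is finite. This contradicts $\lambda'>\lambda_c$.

Now let $z$ range over a countable dense subset of $E$. A ball with center $c$ and radius $a\ge r$ belongs to $S_z^r$ exactly when
$$(1-r)^2a^2-|c|^2+2z\cdot c-|z|^2>0.$$
These functions of $(c,a)$ lie in a vector space of dimension $k+2$. So the family $\{S_z^r\}$ has VC dimension at most $k+2$.

Apply Theorem 5 with $1+\gamma=\lambda/\lambda'$. With probability at least $1-(2/\gamma)^{C(k+2)}/A_r$, the finitely many shrunken balls cover the dense subset. Their closures then cover $E$, and hence so do the original balls. Let $r\downarrow0$. ∎

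## 7 Lower Bounds

In this section we show that the losses in Theorems 5 and 6 cannot be avoided.

**Theorem 9.** (a) *In Theorem 5, the factor $(2/\gamma)^{Cd}$ cannot be replaced by anything smaller than $(1+1/\gamma)^d/(e\sqrt d)$.*

(b) *Let $d\ge1$ and $0<\epsilon,\delta\le1/4$. There are two classes of VC dimension at most $d+1$, with the same distribution and target, and a bijection between them that preserves the target and all distances, such that $n(\epsilon,\delta)\ge3d/(8\epsilon)$ for the first and $n(\epsilon,\delta)\le\lceil\ln(1/\delta)/\epsilon\rceil$ for the second.*

**Proof.** (a) Spread mass $u=d/\gamma$ uniformly over $\ell$ points, and let $\mathcal S$ consist of the complements of the $d$-element sets. Then $\operatorname{Cap}(\mu)\to e^{-u}$ as $\ell\to\infty$. A sample of exactly $d$ points always misses a member of $\mathcal S$. Therefore
$$e^u\operatorname{miss}((1+\gamma)\mu)\ge e^{-\gamma u}\frac{((1+\gamma)u)^d}{d!}\ge\frac{(1+1/\gamma)^d}{e\sqrt d}.$$

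(b) Take disjoint sets $U$ and $V$ of $4d$ and $2d$ points, each point having probability $\epsilon/(2d)$. Put the remaining probability on one further point. Both classes contain the empty set, which is the target. For each $d$-element set $B\subset U$, the first class contains $U\setminus B$ and the second contains $V\cup B$.

All these sets have probability $3\epsilon/2$. In both classes, the sets indexed by $B$ and $B'$ are at distance $P(B\triangle B')$.

To eliminate every bad hypothesis of the first class, more than $d$ examples must fall in $U$. By Markov's inequality, $n$ examples do so with probability at most $2\epsilon n/d$, which must be at least $3/4$. For the second class, a single example in $V$ suffices. ∎

Part (b) shows that no function of the distances and of a bound $d$ on the VC dimension approximates $n(\epsilon,\delta)$ within a factor of smaller order than $d/\log(1/\delta)$.

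## 8 Discussion and Open Questions

The performance of the worst consistent learner is determined, up to the losses above, by the distances among the hypotheses and the target. When $d$ is large and $\delta$ is constant, Theorem 9(b) shows that a characterization with absolute constants must use more information, and we do not have one. Our results also leave open the corresponding question under label noise, and the case $\lambda=\lambda_c$ of Theorem 8.

## References

- M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. *Ann. Probab.*, 1995.
- H. Biermé and A. Estrade. Covering the whole space with Poisson random balls. *ALEA*, 2012.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
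- N. H. Bshouty, Y. Li and P. M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *J. Comput. Syst. Sci.*, 2009.
- L. Devroye. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.*, 1982.
- Y. El Hélou. Recouvrement du tore $T^q$ par des ouverts aléatoires et dimension de Hausdorff de l'ensemble non recouvert. *C. R. Acad. Sci. Paris*, 1978.
- E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
- S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.
- S. Hanneke and M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- J.-P. Kahane. Recouvrements aléatoires et théorie du potentiel. *Colloq. Math.*, 1990.
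- J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for $\epsilon$-nets. *Discrete Comput. Geom.*, 1992.
- A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
- A. Kupavskii and N. Zhivotovskiy. When are epsilon-nets small? *J. Comput. Syst. Sci.*, 2020.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- N. H. Mustafa, K. Dutta and A. Ghosh. A simple proof of optimal epsilon nets. *Combinatorica*, 2018.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- L. A. Shepp. Covering the circle with random arcs. *Israel J. Math.*, 1972.
- V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
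- C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NIPS*, 2014.
- N. Zhivotovskiy. Optimal learning via local entropies and sample compression. *COLT*, 2017.
- N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoret. Comput. Sci.*, 2018.

## Appendix A: Additional Related Work

**Local complexity.** Zhivotovskiy and Hanneke (2018) bound the risk of ERM by local empirical entropy, with lower bounds for the worst distribution. Hanneke and Xu (2024) classify the universal rates of ERM, again by taking the hardest distribution for a class or target. Our lower bound holds for each distribution and each $\epsilon$.

**$\epsilon$-nets.** Mustafa, Dutta and Ghosh (2018) and Kupavskii and Zhivotovskiy (2020) construct small $\epsilon$-nets by applying the VC theorem inside the members of a packing. Our treatment of alternative (ii) is in the same spirit, and their device also leads to a direct proof of Corollary 7. They ask for the size of the smallest net, whereas we ask when an unaltered random sample is a net.

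**Capacity and conditioning.** Two-sided capacity estimates are known for percolation on trees (Lyons, 1992) and for hitting probabilities of Markov chains (Benjamini, Pemantle and Peres, 1995). Those proofs rely on an ordering and a Markov property; Theorem 5 uses bounded VC dimension instead. Inequality (7) is the standard property of an equilibrium measure. The procedure in Theorem 4 borrows the idea of conditioning on a few coordinates from correlation rounding (Raghavendra and Tan, 2012) and from the fingerprints of the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).
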